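\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\g}{\mathfrak g}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\td}{trdeg}

\begin{document}

\title{Identifying generic two-local lattice Hamiltonians\\ from logarithmically many qubits of a Gibbs state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a Gibbs state must be observed to determine its Hamiltonian. We consider two-local qubit Hamiltonians with $M$ unknown coefficients, on connected graphs that can be cut into long induced paths, both as they are and after any one vertex is deleted. Long rings and large periodic square, triangular and cubic lattices are examples.

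We prove that, at any fixed temperature and for almost every such Hamiltonian, the exact distribution of computational-basis outcomes on any fixed set of at least $\max\{25,\log_2M+4\}$ qubits determines the entire Hamiltonian, up to the evident symmetries of the experiment. This is optimal up to an additive constant, since $\log_2M-1$ qubits do not suffice. The analogous statement for classical Hamiltonians is false. We also prove that, for almost every such Hamiltonian, the magnetization of one qubit as a function of temperature suffices. These are identifiability theorems, and we do not bound the sample or time complexity of the reconstruction.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the recovery of a quantum Hamiltonian $H$ from its Gibbs state $\rho=e^{-\beta H}/\Tr e^{-\beta H}$ when almost all of the system is hidden from the observer.

\paragraph{Motivation.}
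Haah, Kothari, and Tang~\cite{HKT} gave an optimal algorithm for learning a bounded-degree local Hamiltonian at high temperature. It measures every term of the Hamiltonian, so it needs access to every qubit, in several bases. An experiment may offer much less, such as snapshots of a small region in one basis.

Their paper contains two observations that bear on this situation. First, they identify the failure of the Markov property as the reason that classical learning methods do not carry over. For an observer confined to a small region, this failure could be useful, because the Markov property is what screens a region from the rest of the system. Second, they remark that one might try to learn a Hamiltonian from the temperature dependence of an observable. We show that, for generic Hamiltonians on a broad class of lattices, either kind of data determines every coupling, however distant.

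\paragraph{Problem statement.}
Let $\Gamma$ be a graph on $[N]$ with $e(\Gamma)$ edges. Let $V(\Gamma)$ be the real vector space of Hamiltonians
\[
H=cI+\sum_i h_i\cdot\sigma_i+\sum_{ij\in\Gamma}\sigma_i^{T}J_{ij}\,\sigma_j ,
\]
where $\sigma_i=(X_i,Y_i,Z_i)$, $h_i\in\RR^3$, and $J_{ij}\in\RR^{3\times3}$. Apart from $c$, there are $M=3N+9e(\Gamma)$ coefficients. For a set $A$ of qubits, the observer is given the probabilities
\[
p_{H,A}(x)=\Tr(\Pi_x\rho),\qquad x\in\{0,1\}^A,
\]
where $\Pi_x$ projects the qubits of $A$ onto $|x\rangle$.

Some ambiguity is unavoidable. We call $H'$ \emph{$A$-equivalent} to $H$ if
\[
H'=WHW^\dagger+cI\quad\text{or}\quad H'=W\overline HW^\dagger+cI ,
\]
where $W$ is a product of single-qubit unitaries and a permutation of the qubits, and $WZ_iW^\dagger=Z_i$ for all $i\in A$. Such Hamiltonians give the same data at every temperature.

We call a graph \emph{tileable} if its vertices can be partitioned into induced paths with at least $51$ vertices each. We call $\Gamma$ \emph{admissible} if it is connected and tileable, and $\Gamma-v$ is tileable for every vertex $v$. Any connected graph whose vertices can be partitioned into induced cycles of length at least $102$ is admissible. This includes long rings, and the nearest-neighbor square, triangular, and cubic lattices that are periodic in one direction of length at least $102$.

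\paragraph{Prior work.}
With access to the whole system, the expectation values of the terms determine $H$, and they do so robustly~\cite{AAKS}. Efficient algorithms are known at high temperature~\cite{HKT} and at every constant temperature~\cite{BLMT}, with nearly optimal complexity on lattices~\cite{CAN,Yang}. The interaction structure can also be learned~\cite{Berg}. All of these works measure the qubits on which the unknown terms act.

Protocols for identification through a small probe use dynamics to bring information to the probe~\cite{BM,Liu}. The closest to our setting is that of Chen, Cotler, and Huang~\cite{CCH}. They combine thermal states at tunable temperature, operations on one qubit, and real-time evolution. With these they efficiently learn generic translation- and rotation-invariant nearest-neighbor Hamiltonians, a family with $12$ parameters.

Cotler, Penington, and Ranard~\cite{CPR} asked whether the spectrum determines a generic local Hamiltonian. They proved that one suitable example implies the generic statement for a given system, and they found examples numerically for small systems. Qi and Ranard~\cite{QR} gave a result of the same type for the local correlations of one eigenstate. Special Hamiltonians can belong to continuous isospectral families~\cite{SL}.

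\paragraph{Our results.}
In the first two theorems, $\Gamma$ and $\Gamma'$ are admissible graphs on $[N]$ with $e(\Gamma')\le e(\Gamma)$. The main case is $\Gamma'=\Gamma$. ``Almost every'' refers to Lebesgue measure on $V(\Gamma)$.

\begin{theorem}[One temperature]\label{thm:main}
Fix $\beta>0$ and $A\subseteq[N]$ with $|A|\ge\max\{25,\log_2M+4\}$. For almost every $H\in V(\Gamma)$, every $H'\in V(\Gamma')$ with $p_{H',A}=p_{H,A}$ is $A$-equivalent to $H$.
\end{theorem}

The competitor $H'$ need not be generic or close to $H$. The set $A$ may be a single small patch of the lattice. Since $\Gamma'$ may differ from $\Gamma$, the data also determine the interaction graph up to isomorphism, among admissible graphs with at most as many edges.

\begin{theorem}[One qubit]\label{thm:one}
Fix a qubit $v$ and a nonempty open interval of inverse temperatures. For almost every $H\in V(\Gamma)$, every $H'\in V(\Gamma')$ with the same thermal expectation of $Z_v$ throughout the interval is $\{v\}$-equivalent to $H$.
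\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Gamma$ be admissible, $\beta>0$, and $|A|\le\log_2M-1$. For almost every $H\in V(\Gamma)$, there is an $H'\in V(\Gamma)$ with $p_{H',A}=p_{H,A}$ that is not $A$-equivalent to $H$.
\end{theorem}

So for large systems the number of qubits needed is $\log_2M+O(1)$, whatever their location and whatever the temperature. The theorems concern exact data. If the coefficients are known to lie in $[-1,1]$, then Theorem~\ref{thm:main} and compactness show that a best fit to the empirical distribution converges to the correct equivalence class. We do not prove a rate.

\paragraph{High-level overview of techniques.}
If Theorem~\ref{thm:main} failed, we could choose the competitor $H'$ as an analytic function of $H$. Absorbing $-\beta$ into the Hamiltonians and diagonalizing gives an identity of functions
\[
\sum_n a_ne^{E_n}=\sum_n a'_ne^{E'_n},
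\]
where $a_n$ is the outcome distribution of the $n$th eigenstate. The $E_n$ and $a_n$ are algebraic functions of $H$. If $H'$ were also algebraic, the transcendence of the exponential would force the sums to agree term by term.

The difficulty is that $H'$ can use its $M+1$ parameters to solve transcendental equations. Ax's theorem~\cite{Ax}, the functional form of Schanuel's conjecture, limits how many it can solve. We use it to show that about $8M$ equations are too many. The two Hamiltonians must then have the same spectrum and the same eigenstate expectations of each measured $Z_i$ (Section~\ref{sec:temp}).

Next, the eigenstate expectations of $Z_i$ are the derivatives of the spectrum with respect to a field on qubit $i$. Integrating, we find that $H$ and $H'$ stay isospectral when we add a field there, although no field is applied in the experiment. A strong field freezes qubit $i$ and turns its couplings into fields on its neighbors. The argument then repeats at the neighbors and spreads through the graph (Section~\ref{sec:spread}).

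Both steps need structural facts about generic spectra, which we prove in Section~\ref{sec:spectrum}.

\paragraph{Comparison with previous quantum results.}
Unlike~\cite{CCH}, Theorem~\ref{thm:main} uses no dynamics, no control, and no change of temperature, and the number of unknowns grows with the system. On the other hand, it gives no efficient algorithm. Our Theorem~\ref{thm:rank} establishes, for all tileable graphs, the infinitesimal rigidity that~\cite{CPR} checked numerically in small systems.

Some of our tools are borrowed. Deducing general position from monodromy follows the uniform position principle of algebraic geometry~\cite{ACGH}. The simultaneous diagonalization in Lemma~\ref{lem:match} is Jennrich's argument~\cite{LRA}. Spreading from a site to its neighbors is in the spirit of~\cite{BM}, although the mechanism is different.

\paragraph{Comparison with the classical case.}
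Take a classical Ising model on a ring and let $A$ be an arc. By the Markov property, the couplings outside $A$ affect $p_{H,A}$ only through a function of the two end spins of $A$. So at most three numbers about the outside can be learned, however long the arc is. Theorem~\ref{thm:main} says that generic noncommuting terms remove this bottleneck.

\section{Preliminaries}

\subsection{Notations and conventions}

We write $D$ for the Hilbert space dimension, $\tau=\Tr/D$, and $\one$ for the all-ones vector. A property is \emph{generic} if it holds outside a proper algebraic subset. When $H$ has simple spectrum $E=(E_n)$ with eigenvectors $\psi_n$, we put
\[
d_H(B)=(\langle\psi_n|B|\psi_n\rangle)_n\in\RR^D .
\]
This is the derivative of the spectrum in the direction $B$. Its entries are rational functions of $H$ and $E$. A lower bound on the rank of a matrix built from such entries, if it does not depend on the numbering of the eigenvalues, holds generically once it holds at one point.

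Let $\g_i=\{b\cdot\sigma_i:b\in\RR^3\}$, $\g_S=\bigoplus_{i\in S}\g_i$, and $\g=\g_{[N]}$. A \emph{gauge transformation} is conjugation by a product of single-qubit unitaries. The \emph{gauge directions} $i[\g,H]$ lie in $\ker d_H$. A generic $3\times3$ matrix has a finite stabilizer in $SO(3)\times SO(3)$. So for generic $H$ on a graph without isolated vertices, $i[\g,H]$ has dimension $3N$ and meets $\g$ only in $0$.

We call $H$ \emph{regular} if it has these two properties, has simple spectrum, and the kernel of $d_H$ on $V(\Gamma)$ is $i[\g,H]$. In that case $d_H$ is injective on $\g$. The spectrum is also an immersion on a slice transverse to the gauge orbit, which has two consequences. The spectra of Hamiltonians near $H$ form a manifold of dimension $9e(\Gamma)+1$, which we call the \emph{spectral manifold} at $H$. And two Hamiltonians near $H$ with equal spectra differ by a gauge transformation near the identity.

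\subsection{Weak coupling}\label{sec:weak}

We use first-order degenerate perturbation theory~\cite[Ch.~II]{Kato}. Let $H$ have simple spectrum, and let $C$ act on the qubits of $H$ and on some new qubits. Suppose each $C_n=\langle\psi_n|C|\psi_n\rangle$ has simple spectrum. Then $H+\epsilon C$ has simple spectrum for small $\epsilon\ne0$. Its eigenvectors tend to $\psi_n\otimes\phi$, where $C_n\phi=\mu\phi$. Its eigenvalues are $E_n+\epsilon\mu+O(\epsilon^2)$, analytically in all parameters.

In particular, attach one new qubit $u$ to a qubit $v$ by $C=\sigma_u\cdot(h+J\sigma_v)$. Let $r_n=\langle\psi_n|\sigma_v|\psi_n\rangle$ be the Bloch vectors of $v$, and assume $h+Jr_n\neq0$ for all $n$. The centers and rescaled squared splittings of the doublets converge, with derivatives, to
\begin{equation}\label{eq:theta}
\Theta(H,h,J)=\bigl(E_n,\ |h+Jr_n|^2\bigr)_n .
\end{equation}
Hence $\dim\ker d_{H+\epsilon C}\le\dim\ker \mathrm d\Theta$ for small $\epsilon\ne0$.

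Suppose also that $J$ is invertible and the $r_n$ lie on no quadric. Then \emph{the elements of $\ker \mathrm d\Theta$ that do not vary $H$ form a space of dimension $3$}. Indeed, they satisfy $(h+Jr)\cdot(\dot h+\dot Jr)=0$ identically in $r$, so they are the rotations of qubit $u$.

\subsection{Analytic functions and transcendence}

\begin{lemma}\label{lem:section}
Let $\mathcal R\subseteq V(\Gamma)\times V(\Gamma')$ be a real analytic set. Suppose that for every analytic map $H\mapsto H'$, defined on a nonempty open set and with graph in $\mathcal R$, some $H'$ is $A$-equivalent to its $H$. Then for almost every $H$, all pairs $(H,H')\in\mathcal R$ are $A$-equivalent.
\end{lemma}
\begin{proof}
The equivalent pairs form a closed set. So the rest of $\mathcal R$ is a countable union of analytic manifolds~\cite{BiMi}. If its projection to $V(\Gamma)$ is not null, Sard's theorem gives a point where the projection of one of these manifolds is a submersion. A local section there contradicts the hypothesis.
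\end{proof}

Accordingly, we work with real meromorphic functions on a connected open set $\Omega\subseteq V(\Gamma)$, which we shrink whenever convenient. We write $\RR(H)$ for the field generated by the coordinates. A function is \emph{algebraic} if it is algebraic over $\RR(H)$.

\begin{theorem}[{Ax~\cite[Theorem 3]{Ax}}]
Let $y_1,\dots,y_\ell$ be analytic functions on $\Omega$ that are linearly independent over $\QQ$ modulo constants. Then the transcendence degree of $\RR(y_1,\dots,y_\ell,e^{y_1},\dots,e^{y_\ell})$ over $\RR$ is at least $\ell$ plus the rank of the Jacobian of $(y_1,\dots,y_\ell)$.
\end{theorem}

\begin{corollary}\label{cor:ax}
\begin{enumerate}
\item If such $y_1,\dots,y_\ell$ lie in a field $K\supseteq\RR(H)$ of meromorphic functions with $\td(K/\RR(H))\le s$, then $\td(K(e^{y_1},\dots,e^{y_\ell})/K)\ge\ell-s$.
\item Exponentials of algebraic functions with pairwise nonconstant differences are linearly independent over the algebraic functions.
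\end{enumerate}
\end{corollary}
\begin{proof}
Let $k=\dim V(\Gamma)$. Append to the $y_i$ the $k$ coordinates, scaled by a real number chosen to keep the list independent. Ax's theorem gives transcendence degree at least $\ell+2k$. The field $K$ accounts for at most $k+s$ of this, and the appended exponentials for at most $k$. This proves (1). For (2), write the exponentials as constants times distinct Laurent monomials in independent exponentials, and apply (1) with $s=0$.
\end{proof}

\section{The spectrum of a generic Hamiltonian}\label{sec:spectrum}

This section proves the following two theorems. Later sections use only their statements and Lemma~\ref{lem:inj}.

\begin{theorem}\label{thm:rank}
If $\Gamma$ is tileable, a generic $H\in V(\Gamma)$ is regular.
\end{theorem}

\begin{theorem}\label{thm:sym}
Let $\Gamma$ be connected with $N\ge2$. Let $\mathcal O$ be a fixed space of Hermitian operators, and let $m$ be the generic dimension of $\mathcal C_H=d_H(\mathcal O)$. The following hold for every numbering of the eigenvalues.
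\begin{enumerate}
\item No nontrivial linear combination of $E_1,\dots,E_D$ is constant on an open set.
\item For generic $H$, every nonzero vector of $\mathcal C_H$ has fewer than $m$ zero entries.
\item Fix a subspace $U\subseteq\RR^D$ of dimension at most $p$, and a set $I_0\subseteq[D]$ with $|I_0|>(p+1)^2m$. There is a nonempty $I\subseteq I_0$ such that, for generic $H$, entrywise multiplication $U|_I\otimes\mathcal C_H\to\RR^I$ is injective.
\end{enumerate}
\end{theorem}

\paragraph{Overview of the proof.}
Theorem~\ref{thm:rank} reduces to paths. Attaching a weakly coupled qubit to a path cannot increase the number of isospectral directions beyond the gauge directions. If the number does not decrease, those directions survive a change of the field at the end of the path, and low-order moments rule this out. Theorem~\ref{thm:sym} follows from the fact that analytic continuation in $H$ realizes every permutation of the eigenvalues.

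\subsection{Low-order moments}

Let $H$ be a traceless Hamiltonian on the path $1,2,\dots,\ell$ with $h_1=0$. Write $J=J_{12}$ and $p_k(b)=\tau\bigl((H+b\cdot\sigma_1)^k\bigr)$. Then
\begin{equation}\label{eq:mom}
\begin{aligned}
p_2&=|b|^2+c_2,\\
p_3&=6\,b\cdot Jh_2+c_3,\\
p_4&=|b|^4+(6c_2-4\|J\|_F^2)|b|^2+4|J^Tb|^2+(\text{affine in }b),\\
p_5-\tfrac{10}3p_2p_3&=\gamma|b|^2+\mu\cdot b+c_5,
\end{aligned}
\end{equation}
where the scalars $c_k,\gamma$ and the vector $\mu$ are polynomials in $H$.

To verify this, write $u=b\cdot\sigma_1$ and $H=\sigma_1\cdot F+R$, where $F=J\sigma_2$ and $R$ does not act on qubit $1$. Expand in powers of $u$, using
\[
u^2=|b|^2,\qquad uHu=|b|^2(R-\sigma_1\cdot F)+2u\,(b\cdot F).
\]
The first three lines follow directly. The cubic part of $p_5$ is $10|b|^2\tau(uH^2)=20|b|^2\,b\cdot Jh_2$. Its quadratic part is $5|b|^2\tau(H^3)+5\tau(uHuH^2)$. This is a multiple of $|b|^2$, because $\tau(u\,(b\cdot F)H^2)=-2|b|^2\det J$.

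\begin{lemma}\label{lem:nu}
For $\ell\ge3$ and generic $H$, the vector $\nu=Jh_2\times\mu$ is nonzero and is not an eigenvector of $JJ^T$.
\end{lemma}
\begin{proof}
Take $H=\sigma_1^TJ\sigma_2+(h_2+Z_3y)\cdot\sigma_2$ with $y\in\RR^3$. The blocks $Z_3=\pm1$ are copies of traceless $4\times4$ matrices, whose moments satisfy $p_5^\pm=\frac{10}3p_2^\pm p_3^\pm$. Hence
\[
p_5-\tfrac{10}3p_2p_3=\tfrac56(p_2^+-p_2^-)(p_3^+-p_3^-)=40\,(h_2\cdot y)\,b\cdot Jy .
\]
So $\nu=40(h_2\cdot y)\,Jh_2\times Jy$, which has the required properties for generic $J,h_2,y$.
\end{proof}

\begin{lemma}\label{lem:inj}
Suppose the qubits of a set $A_0$ lie in pairwise disjoint edges of $\Gamma$, one in each. Then for generic $H\in V(\Gamma)$, the map $d_H$ is injective on the operators supported on $A_0$.
\end{lemma}
\begin{proof}
On a single edge, the gradients of $p_2,p_3,p_4$ in \eqref{eq:mom} are generically independent. So $d_H$ is injective on $\g_1$. The vectors in $d_H(\g_1)$ sum to zero, so $d_H$ is also injective on $\RR I+\g_1$. In general, take generic Hamiltonians on the disjoint edges and generic fields elsewhere. Then $d_H$ is a tensor product of injective maps.
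\end{proof}

\subsection{Bloch vectors of eigenstates}

\begin{lemma}\label{lem:cubic}
Let $H$ be generic on a path with $\ell$ qubits.
\begin{enumerate}
\item If $\ell\ge6$, no nonzero polynomial of degree at most $3$ vanishes on the Bloch vectors of a given end qubit in all eigenstates of $H$.
\item If $\ell\ge2$, the same holds for qubit $\ell$ if we use the eigenstates of $H+b\cdot\sigma_1$ for a suitable finite set of vectors $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
One example suffices for each statement. For $b\ne0$, the dimer $b\cdot\sigma_1+\sigma_1\cdot\sigma_2$ has the distinct eigenvalues $1\pm|b|$ and $-1\pm\sqrt{4+|b|^2}$. The Bloch vectors of its second qubit are $\pm b/|b|$ and $\pm b/\sqrt{4+|b|^2}$. These are four distinct points of the line $\RR b$.

Attach such a dimer on new qubits $u,u'$ weakly to the end $v$ of a path, using $C=(h+\sigma_v)\cdot\sigma_u+\sigma_u\cdot\sigma_{u'}$. In the limit, each Bloch vector $r$ of $v$ is replaced by four points on $\RR(h+r)$. A polynomial of degree at most $3$ that vanishes at these four points vanishes on the line. So each of its homogeneous parts vanishes at $h+r$.

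For (1), start with a dimer with $b=\hat x$. Attach a second with $h=\hat y$, and then a third with $h=\hat z$. After the second dimer we have four points on each of four lines in the $xy$-plane. So each homogeneous part of a polynomial vanishing on the final points vanishes on four lines in the plane $z=1$, and is therefore zero. The property is open, so it holds for sufficiently weak nonzero couplings. If $\ell>6$, leave the first $\ell-6$ qubits uncoupled, with generic fields.

For (2), start with a single qubit or a dimer in the field $b$, according to the parity of $\ell$, and attach dimers with $h=0$. This gives four points on $\RR b$. Let $b$ range over a finite set of nonzero vectors on which no nonzero homogeneous polynomial of degree at most $3$ vanishes.
\end{proof}

\subsection{Paths with a tunable field}

For a Hamiltonian $H$ on a path with $\ell$ qubits, write $H_b=H+b\cdot\sigma_1$. The operator $B$ below is another Hamiltonian on the same path.

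\begin{lemma}\label{lem:control}
Let $\ell\ge2$ and let $H$ be generic. If $d_{H_b}(B)=0$ for all $b$ in an open set, then $B\in i[\g_{\{2,\dots,\ell\}},H]$.
\end{lemma}
\begin{proof}
The hypothesis says that $\Tr(BH_b^k)=0$ for all $k$ and all $b$. This is a linear system with coefficients polynomial in $H$, and the stated gauge directions solve it. So it suffices to find one $H$ whose solution space has dimension at most $3(\ell-1)$.

Let $\ell=2$, take $H$ as in \eqref{eq:mom} with $J$ invertible, and denote derivatives along $B$ by dots. The cases $k=0,1$ show that $B$ has no component in $\RR I+\g_1$. By \eqref{eq:mom}, the derivatives of $c_2$, $Jh_2$, and $JJ^T-\|J\|_F^2I$ vanish. Taking the trace of the last shows that the derivative of $JJ^T$ vanishes. Thus $\dot J=J\omega$ and $\dot h_2=-\omega h_2$ for an antisymmetric $\omega$, which leaves three dimensions.

For the inductive step, choose finitely many $b$ that cut out the solution space for $\ell$ qubits and that satisfy Lemma~\ref{lem:cubic}(2). Attach qubit $\ell+1$ weakly, and apply Section~\ref{sec:weak} to all of these $H_b$ together. The dimension grows by at most $3$.
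\end{proof}

\begin{lemma}\label{lem:reparam}
Let $\ell\ge3$ and let $H$ be generic. If $d_{H_b}(B)\in d_{H_b}(\g_1)$ for all $b$ in an open set, then $B\in\g_1+i[\g,H]$.
\end{lemma}
\begin{proof}
The hypothesis makes $B$ traceless. We may assume that $H$ is traceless and that neither $H$ nor $B$ has a component in $\g_1$. The linear system
\[
\dot p_k(b)+\xi\cdot\nabla p_k(b)=0\qquad(k\ge1)
\]
is solvable for $\xi\in\RR^3$ on an open set of $b$, so it has a rational solution $\xi(b)$. By \eqref{eq:mom}:
\begin{itemize}
\item $b\cdot\xi$ is constant, and $Jh_2\cdot\xi$ is affine;
\item $\mu\cdot\xi$ is a multiple of $|b|^2$ plus an affine function;
\item $(JJ^Tb+w)\cdot\xi$ is a polynomial, for some constant vector $w$.
\end{itemize}
So $\xi$ is a polynomial plus $\theta(b)\nu$, where $\theta\,(\nu\cdot b)$ and $\theta\,\nu\cdot(JJ^Tb+w)$ are polynomials. The two affine factors are coprime by Lemma~\ref{lem:nu}. Hence $\xi$ is a polynomial, and evaluating at $0$ gives $b\cdot\xi=0$.

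A homogeneous part of $\xi$ of degree at least $2$ is orthogonal to $b$ and to $Jh_2$. So it equals $\theta'(b)\,b\times Jh_2$ for a polynomial $\theta'$. Its inner product with $\mu$ is $\theta'(b)\,\nu\cdot b$. This must be a constant multiple of the irreducible polynomial $|b|^2$, so $\theta'=0$.

Thus $\xi$ is affine and orthogonal to $b$, which makes it an infinitesimal rotation. That is, $\xi(b)\cdot\sigma_1=i[G,b\cdot\sigma_1]$ for a fixed $G\in\g_1$. Now apply Lemma~\ref{lem:control} to $B-i[G,H]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\paragraph{Paths.}
Let $3\ell+k_\ell$ be the generic dimension of $\ker d_H$ on a path with $\ell\ge6$ qubits. Attach a new qubit weakly to qubit $1$. By Section~\ref{sec:weak} and Lemma~\ref{lem:cubic}(1), $k_{\ell+1}\le k_\ell$. We claim that equality implies $k_\ell=0$.

Assume equality and let $H$ be generic. Then every $B\in\ker d_H$ extends to an element of $\ker\mathrm d\Theta$, for all $(h,J)$ in an open set. Let $\dot r_n$ be the derivative of $r_n$ along $B$. By \eqref{eq:theta}, the function $n\mapsto(h+Jr_n)\cdot J\dot r_n$ is a polynomial of degree at most $2$ in $r_n$.

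This function is linear in $(J^Th,J^TJ)$, which ranges over an open set of pairs of a vector and a symmetric matrix. So for each component $a$, both $\dot r_n^a$ and $r_n^a\dot r_n^a$ are polynomials of degree at most $2$ in $r_n$. Since no cubic vanishes on the $r_n$, the first polynomial is affine. It is linear, because $\sum_nr_n=\sum_n\dot r_n=0$. In other words,
\begin{equation}\label{eq:frob}
\partial_B\,d_H(\sigma_1^a)\in d_H(\g_1)\qquad\text{for all }B\in\ker d_H .
\end{equation}

Put $\mathcal S_H=\ker d_H\oplus\g_1$, which is the preimage of $d_H(\g_1)$. Let $B(H)$ be a local analytic section of $\ker d_H$, and let $\partial_a$ be the derivative along $\sigma_1^a$. Differentiating $d_H(B(H))=0$ and using the symmetry of second derivatives of the spectrum gives $d_H(\partial_aB)=-\partial_Bd_H(\sigma_1^a)$. By \eqref{eq:frob}, $\partial_aB\in\mathcal S_H$. So the subspace $\mathcal S_{H_b}$ is independent of $b$ near $0$.

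Every $B\in\ker d_H$ therefore satisfies the hypothesis of Lemma~\ref{lem:reparam}. Since $\ker d_H\cap\g_1=0$, it is a gauge direction. This proves the claim.

For $\ell=6$ the traceless Hamiltonians form a space of dimension $63$, so $k_6\le45$. Hence $k_\ell=0$ for $\ell\ge51$.

\paragraph{Tileable graphs.}
Take $H$ generic on each path of the tiling and zero on the edges between paths. Its eigenstates are products, with one label for each path. The vector $d_H(B)$ is a sum of a constant, functions of one label, and functions of two labels. Each of these functions has mean zero in each of its labels. So if $d_H(B)=0$, they all vanish.

The part of $B$ within a path is then a gauge direction. The part between two paths vanishes, because on it $d_H$ is the tensor product of two maps that are injective on one-qubit terms. So $\dim\ker d_H\le3N$ at this point, and hence generically.\qed

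\subsection{Proof of Theorem~\ref{thm:sym}}

Consider complex linear combinations $H$ of elements of $V(\Gamma)$ that have simple spectrum. We claim that continuation along loops of such $H$ realizes every permutation of the eigenvalues. Given the claim, any rational identity in $H$ and $E$ that holds on a real open set holds for every numbering. Likewise, a rank attained at one $H$ in one numbering is attained generically in every numbering.

The claim implies (1). Swapping two indices in a relation $\sum c_nE_n=\text{const}$ shows that all $c_n$ are equal, and $\Tr H$ is not constant. It also implies (2): some set of $m$ coordinates is independent on $\mathcal C_H$, so every such set is.

We prove the claim by induction on $N$. For $N=2$ we have all $4\times4$ matrices. Otherwise, choose $u$ with $\Gamma-u$ connected, a neighbor $w$ of $u$, and a generic real $H_0\in V(\Gamma-u)$. By induction, its gaps $E_{n'}-E_n$ with $n\ne n'$ are distinct. Also $|\langle\psi_n|Z_w|\psi_{n'}\rangle|^2\ne0$ for all $n\ne n'$, since otherwise all of these would vanish identically and $Z_w$ would commute with every $H_0$.

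Now consider $H_0+xZ_u+yX_uZ_w$. At $y=0$ its eigenvalues are $E_n\pm x$. At $x_0=(E_{n'}-E_n)/2$, exactly two of them coincide, namely those labeled $(n,+)$ and $(n',-)$. Near $(x_0,0)$, their squared difference is holomorphic and equals
\[
4(x-x_0)^2+4|\langle\psi_n|Z_w|\psi_{n'}\rangle|^2y^2+\text{higher-order terms}.
\]
For small $y\neq0$ this has two simple zeros in $x$. A loop around one of them transposes $(n,+)$ and $(n',-)$. These transpositions, over all $n\ne n'$, form a connected graph on the labels, so they generate the symmetric group.

It remains to prove (3). Start with $I=I_0$. While $U|_I$ contains a nonzero vector with at most $pm$ nonzero entries, delete its support from $I$. Each deletion lowers $\dim U|_I$, so at most $p^2m$ indices are deleted.

Fix a generic $H$ and view the elements of $U|_I\otimes\mathcal C_H$ as functions on $I\times[D]$. We choose pairs $(x_1,y_1),(x_2,y_2),\dots$ with distinct $x_t$ and distinct $y_t$. Suppose fewer than $pm$ pairs have been chosen and a nonzero element $\Phi$ vanishes on all of them. Some column of $\Phi$ is nonzero, so it is nonzero at an unused $x$. By (2), the row $\Phi(x,\cdot)$ is nonzero at an unused $y$. Choose $(x,y)$ next.

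Each step lowers the dimension of the space of such $\Phi$, so after at most $pm$ steps it is zero. Multiplication is then injective in any numbering that puts eigenvalue $y_t$ in position $x_t$. Hence it is generically injective in every numbering.\qed

\section{From one temperature to the eigenstates}\label{sec:temp}

In this section and the next, $\Gamma$ and $\Gamma'$ are admissible, $e(\Gamma')\le e(\Gamma)$, and $H\mapsto H'$ is an analytic map from $\Omega\subseteq V(\Gamma)$ to $V(\Gamma')$. We shrink $\Omega$ so that $H$ has simple spectrum and the eigenvalues $E'_n$ of $H'$ have constant multiplicities. All eigenvalues are then analytic.

\begin{theorem}\label{thm:temp}
Let $|A|\ge\max\{25,\log_2M+4\}$. Suppose $\Tr(\Pi_xe^{H})=\Tr(\Pi_xe^{H'})$ for all $x\in\{0,1\}^A$ and $H\in\Omega$. Then on a nonempty open subset, $H$ and $H'$ have the same spectrum and $d_H(Z_i)=d_{H'}(Z_i)$ for every $i\in A$.
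\end{theorem}

\subsection{Matching two exponential sums}

\begin{lemma}\label{lem:match}
Let $K\supseteq\RR(H,E,E')$ be a finitely generated field of meromorphic functions with $\td(K/\RR(H))\le s$. Let $a_n,a'_n\in K^m$ for $n\in[D]$, where $8s+2\le m\le D$ and any $m$ of the $a_n$ are linearly independent. Suppose that
\begin{equation}\label{eq:sum}
\sum_na_ne^{E_n}=\sum_na'_ne^{E'_n}.
\end{equation}
Then, after renumbering the right side, there is a set of at least $D-8s$ \emph{good} indices such that:
\begin{enumerate}
\item $\kappa_n=e^{E'_n-E_n}$ is algebraic over $K$ for good $n$;
\item the vectors $a_n-\kappa_na'_n$ with $n$ good span at most $4s$ dimensions;
\item $E'-E$ takes values in a translate of a subspace of $\RR^D$ that is defined over $\QQ$ and has dimension at most $9s$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Differentiating.}
Let $y_1,\dots,y_{2D}$ list the exponents in \eqref{eq:sum}. Let $w_1,\dots,w_{2D}$ be the corresponding terms, with the sign reversed for the right side, so that $\sum_iw_i=0$. Put $L=K(e^{y_1},\dots,e^{y_{2D}})$, and let $\mathcal D$ be the $L$-vector space of derivations of $L$ that vanish on $K$. Define $\xi_i\in\mathcal D^*$ by $\partial e^{y_i}=\xi_i(\partial)e^{y_i}$.

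Let $\mathfrak t\subseteq L^{2D}$ consist of the vectors $\zeta$ such that $\sum c_i\zeta_i=0$ whenever $c$ is an integer vector and $\sum c_iy_i$ is constant. Its dimension is the $\QQ$-rank of the $y_i$ modulo constants. The vectors $(\xi_i(\partial))_i$ form a subspace $\mathfrak y\subseteq\mathfrak t$ of dimension $\td(L/K)$. By Corollary~\ref{cor:ax}, $\mathfrak y$ has codimension at most $s$ in $\mathfrak t$.

Applying $\partial$ and then $\partial'$ to $\sum_iw_i=0$ gives
\[
\sum_i\xi_i(\partial)w_i=0,\qquad
\sum_i\xi_i(\partial)\xi_i(\partial')w_i=-\sum_i\partial'\bigl(\xi_i(\partial)\bigr)w_i .
\]
By the first identity, $W_0=\{\sum_i\zeta_iw_i:\zeta\in\mathfrak t\}$ has dimension at most $s$. The right side of the second identity lies in $W_0$, because $\mathfrak t$ is defined over $\QQ$.

Put $\eta_i=(1,\xi_i)\in L\oplus\mathcal D^*$. From now on, write $w_n,\eta_n$ for the left side of \eqref{eq:sum}, and $w'_n=a'_ne^{E'_n}$ and $\eta'_n$ for the right side. We have shown that
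\begin{equation}\label{eq:tensor}
\sum_nw_n\otimes\eta_n\otimes\eta_n=\sum_nw'_n\otimes\eta'_n\otimes\eta'_n
\end{equation}
when the first factor is taken modulo $W_0$.

\emph{Making both sides independent.}
By Theorem~\ref{thm:sym}(1) and Corollary~\ref{cor:ax}, some $D-s$ of the $\eta_n$ are linearly independent. Add the vectors $w_n$ for the other $s$ indices to $W_0$. The resulting space has dimension at most $2s$, so it contains at most $2s$ of the $w_n$.

Modulo this space, the left side of \eqref{eq:tensor} has at least $D-2s$ nonzero terms with independent $\eta_n$. Hence some $D-2s$ of the $\eta'_n$ are independent. Add the $w'_n$ for the other $2s$ indices, to obtain a space $W$ of dimension at most $4s$. Modulo $W$, the $\eta_n$ in the nonzero terms on the left and the $\eta'_n$ in the nonzero terms on the right are two bases of the same space $S$.

\emph{Counting good indices.}
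Call $n$ good if $w_n$ is nonzero modulo $W$ and is not proportional modulo $W$ to any other nonzero $w_{n'}$. Suppose more than $8s$ indices are not good. Then we can choose $t\in\{8s+1,8s+2\}$ of them so that each nonzero direction that occurs does so at least twice. Their $t$ vectors are independent, and they span at most $t/2$ dimensions modulo $W$. So $t\le t/2+4s$, a contradiction.

\emph{Matching.}
Apply two generic linear functionals $\alpha,\alpha'$ on $L^m/W$ to the first factor of \eqref{eq:tensor}. This gives invertible maps $Q,Q':S^*\to S$. The operator $Q'Q^{-1}$ is diagonal in both bases of $S$, and its eigenvalue on $\eta_n$ is $\alpha'(w_n)/\alpha(w_n)$.

For good $n$ this eigenvalue is simple, so $\eta_n$ is proportional to a vector of the other basis. We renumber so that this vector is $\eta'_n$. Both have first coordinate $1$, so $\eta_n=\eta'_n$. Thus every derivation in $\mathcal D$ kills $\kappa_n$, which proves (1). Projecting \eqref{eq:tensor} onto this eigenspace gives $w_n-w'_n\in W$, which proves (2).

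Finally, consider the linear forms $\zeta'_n-\zeta_n$ on $\mathfrak t$. For good $n$ they vanish on $\mathfrak y$, so they span at most $s$ dimensions. With the other indices included, they span at most $9s$. So the functions $E'_n-E_n$ have $\QQ$-rank at most $9s$ modulo constants, which is (3).
\end{proof}

\subsection{The competitor is generic}

By an \emph{invariant} we mean a gauge-invariant polynomial in the traceless part of an element of $V(\Gamma')$.

\begin{lemma}\label{lem:generic}
Let $U\subseteq\RR^D$ be a subspace containing $\one$. Suppose the map $H\mapsto(E'\bmod U)$ has Jacobian rank at least $9e(\Gamma)$ somewhere. Then $e(\Gamma')=e(\Gamma)$, and every invariant of $H'$ is algebraic over $\RR(E'\bmod U)$. Moreover, given any generic property that is unchanged by gauge transformations and energy shifts, $H'$ has this property on a dense open subset of $\Omega$.
\end{lemma}
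\begin{proof}
Generic gauge orbits have dimension $3N$, so the invariants form an integral domain of transcendence degree at most $9e(\Gamma')$. Evaluation at $H'$ maps this domain to functions on $\Omega$. The components of $E'\bmod U$ are algebraic over the image, and they have transcendence degree at least $9e(\Gamma)$. So all these transcendence degrees are equal, and evaluation is injective.

The set where the given property fails lies in the zero set of a nonzero invariant. To obtain one, average over the gauge group the square of a nonzero polynomial that vanishes on this set. By injectivity, this invariant of $H'$ is a nonzero analytic function on $\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:temp}}

We apply Lemma~\ref{lem:match} twice. The first application shows that $H'$ is algebraic apart from a gauge transformation and an energy shift. The second removes this remaining freedom.

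\paragraph{First application.}
Let $a_n=(\langle\psi_n|\Pi_x|\psi_n\rangle)_x$. Define $a'_n$ similarly, averaging over the eigenspace if $E'_n$ is a multiple eigenvalue. Then \eqref{eq:sum} holds with $m=2^{|A|}$. The $a_n$ span $\RR^m$ when $H$ is diagonal with simple spectrum. So by Theorem~\ref{thm:sym}(2), any $m$ of them are generically independent.

Let $K$ be generated by the coefficients and eigenvalues of $H$ and $H'$. We may take $s=M+1$, and then $m\ge16M\ge8s+2$. By Lemma~\ref{lem:match}(3), $E'-E$ is constant modulo a fixed subspace $U\ni\one$ of dimension at most $9s+1$.

Apply Theorem~\ref{thm:sym}(3) with $\mathcal O=V(\Gamma)$ and $I_0=[D]$. This is allowed because $N\ge52$ and $s\le5N^2$, so $2^N>(9s+2)^2s$. If $t\in U\cap d_H(V(\Gamma))$, then $t|_I\otimes\one-\one|_I\otimes t$ is in the kernel of multiplication, so $t\in\RR\one$. Together with Theorem~\ref{thm:rank}, this shows that $E\bmod U$ has Jacobian rank $9e(\Gamma)$.

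The same then holds for $E'\bmod U$. So Lemma~\ref{lem:generic} applies, and all invariants of $H'$ are algebraic. We may also assume that $H'$ has simple spectrum.

For each qubit $i$ choose a neighbor $j$ in $\Gamma'$, and orthonormalize $h'_i$ and $J'_{ij}h'_j$ to get an oriented frame. In these frames, the coefficients of the traceless part of $H'$ are invariants divided by square roots of invariants. Therefore
\[
H'=gH''g^\dagger+cI ,
\]
where $H''$ has algebraic coefficients and $g$ is a product of single-qubit unitaries. Define unit vectors $\nu_i$ by $g^\dagger Z_ig=\nu_i\cdot\sigma_i$. Both $c$ and the $\nu_i$ are analytic functions of $H$.

\paragraph{Second application.}
Cut the paths of a tiling of $\Gamma'$ into pieces with two or three vertices. Since $|A|\ge25$, any given qubit of $A$ belongs to a set $A_0\subseteq A$ of nine qubits lying in different pieces. By Lemmas~\ref{lem:inj} and~\ref{lem:generic}, we may assume that $d_{H''}$ is injective on the space $\mathcal O$ of Hermitian operators supported on $A_0$.

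Redefine $a_n$ and $a'_n$ using only the outcomes on $A_0$, so that $m=512$. Then $a'_n(x)=d_{H''}(g^\dagger\Pi_xg)_n$. Let $K$ be generated by the coefficients and eigenvalues of $H$ and $H''$, together with $c$ and the $\nu_i$ for $i\in A_0$. Now we may take $s=19$, and Lemma~\ref{lem:match} applies again. Let $U$ be the span of $\one$ and the new subspace from part (3), so $\dim U\le172$.

Apply Theorem~\ref{thm:sym}(3) to $\Gamma'$, $\mathcal O$, and $U$, with $I_0$ the set of good indices. This is allowed because $2^N-152>173^2\cdot4^9$. We get a nonempty set $I$ of good indices. By Lemma~\ref{lem:generic}, multiplication on $U|_I\otimes d_{H''}(\mathcal O)$ has a maximal minor that is a nonzero function of $H$. So it is injective over any field of meromorphic functions containing $K$.

Let $\delta$ be any derivation of $K$ that vanishes on $\RR(H)$. It kills all algebraic functions, and it extends to the $\kappa_n$ with $n$ good. Put $\lambda_n=\delta\kappa_n/\kappa_n$. Whenever an integer combination of the $E'_n-E_n$ with $n\in I$ is constant, the same combination of the $\lambda_n$ vanishes. So $\lambda|_I$ lies in the span of $U|_I$.

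The matrix with rows $a_n-\kappa_na'_n$, for good $n$, has rank at most $76$. Applying a derivation to a matrix at most doubles its rank. So the rows $\delta(\kappa_na'_n)$ span at most $152$ dimensions, and they are annihilated by a space of vectors $f$ of dimension at least $360$. For such $f$, put
\[
O_f=\sum_xf_x\,g^\dagger\Pi_xg,\qquad \dot O_f=\sum_xf_x\,\delta(g^\dagger\Pi_xg),
\]
where $\delta$ acts on Pauli coefficients. Then $\lambda_nd_{H''}(O_f)_n+d_{H''}(\dot O_f)_n=0$ for good $n$. By the two injectivity statements,
\[
\lambda|_I\otimes O_f+\one|_I\otimes\dot O_f=0 .
\]

The operator $O_f$ is a combination of products of the $\nu_i\cdot\sigma_i$. Since $\nu_i\cdot\delta\nu_i=0$, each term of $\dot O_f$ has exactly one factor transverse to its axis $\nu_i$. These two kinds of products span independent subspaces. Hence $\lambda|_I=0$ and $\dot O_f=0$.

If $\delta\nu_i\neq0$ for some $i\in A_0$, then $\dot O_f=0$ forces $O_f$ to act trivially on qubit $i$. This confines $f$ to a space of dimension $256<360$, which is impossible. So $\delta$ kills $\nu_i$ for $i\in A_0$ and $\kappa_n$ for $n\in I$. Since $\delta$ was arbitrary, these functions are algebraic, and so are all the $a'_n$.

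\paragraph{Conclusion.}
Fix $q\in I$ and rewrite \eqref{eq:sum} as
\[
\sum_na_ne^{E_n}=\sum_n\kappa_qa'_n\,e^{E'_n-E'_q+E_q}.
\]
All coefficients and exponents here are algebraic. The $D$ terms on the left are nonzero, and their exponents have nonconstant differences. By Corollary~\ref{cor:ax}(2), the $D$ terms on the right match them one by one.

After renumbering, $a_ne^{E_n}=a'_ne^{E'_n}$ for every $n$. Both $a_n$ and $a'_n$ are probability vectors, so $E_n=E'_n$ and $a_n=a'_n$. In particular $d_H(Z_i)=d_{H'}(Z_i)$ for $i\in A_0$. Repeating the argument for a set $A_0$ containing each qubit of $A$ completes the proof.\qed

\section{From one qubit to the whole lattice}\label{sec:spread}

\begin{theorem}\label{thm:spread}
Let $A$ be nonempty. Suppose that for all $H\in\Omega$, the Hamiltonians $H$ and $H'$ have the same spectrum and $d_H(Z_v)=d_{H'}(Z_v)$ for all $v\in A$. Then $H'$ is $A$-equivalent to $H$ on a nonempty open subset of $\Omega$.
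\end{theorem}

\subsection{Integrating fields}

\begin{lemma}\label{lem:integrate}
Let $F$ and $F'$ be regular, isospectral Hamiltonians, possibly on different graphs, whose spectral manifolds coincide near their common spectrum. Let $S$ and $S'$ be sets of qubits. Suppose that $d_F(\g_S)=d_{F'}(\g_{S'})$, and that the same holds for all nearby isospectral pairs. Then there is a local analytic diffeomorphism $\Psi:\g_S\to\g_{S'}$ with $\Psi(0)=0$ and
\[
\spec(F+y)=\spec(F'+\Psi(y)).
\]
\end{lemma}
\begin{proof}
The subspace $d_F(\g_S)$ is gauge invariant, so it defines a distribution on the spectral manifold. The maps $y\mapsto\spec(F+y)$ and $y'\mapsto\spec(F'+y')$ are immersions. They parametrize integral manifolds of this distribution through the same point, so their images agree locally.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}

Apply Theorem~\ref{thm:rank}, and Lemma~\ref{lem:generic} with $U=\RR\one$. They give $e(\Gamma')=e(\Gamma)$, and they let us assume that $H$ and $H'$ are regular. Their spectral manifolds have equal dimension and one contains the other, so they coincide locally.

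We say that a qubit $v$ of $\Gamma$ \emph{matches} a qubit $v'$ of $\Gamma'$ if, for every $H\in\Omega$, there is $R_v\in O(3)$ with
\[
d_H(b\cdot\sigma_v)=d_{H'}(R_vb\cdot\sigma_{v'})\qquad\text{for all }b\in\RR^3 .
\]
Both $d_H$ and $d_{H'}$ are injective on $\g$. So $v'$ and $R_v$ are unique, $R_v$ is analytic in $H$, and different qubits match different qubits.

\paragraph{Measured qubits match themselves.}
Let $v\in A$, and apply to $H$ a small rotation of qubit $v$. The spectrum is unchanged, so $H'$ changes only by a gauge transformation. The hypothesis, applied to the rotated pair, shows that for each unit vector $b$ near $\hat z$ there is a unit vector $b'$ with $d_H(b\cdot\sigma_v)=d_{H'}(b'\cdot\sigma_v)$. The map $b\mapsto b'$ extends to a linear map that sends an open piece of the sphere into the sphere, so it is orthogonal. Thus $v$ matches $v$, with $R_v\hat z=\hat z$.

\paragraph{Fields can be added to matched qubits.}
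Suppose $v$ matches $v'$, and apply Lemma~\ref{lem:integrate} with $S=\{v\}$ and $S'=\{v'\}$. The derivative of $\Psi$ is orthogonal at every point. So $\Psi$ is a local isometry of $\RR^3$ fixing $0$, and it equals $R_v$. Characteristic polynomials are polynomial in $b$, so
\begin{equation}\label{eq:field}
\spec(H+b\cdot\sigma_v)=\spec(H'+R_vb\cdot\sigma_{v'})\qquad\text{for all }b\in\RR^3 .
\end{equation}
Comparing second moments gives $h'_{v'}=R_vh_v$.

\paragraph{Freezing a matched qubit.}
Now let $S$ and $S'$ be the sets of neighbors of $v$ and $v'$. Let $H_0\in V(\Gamma-v)$ be the part of $H$ that does not act on $v$, and define $H'_0$ likewise. Define linear maps $T:\RR^3\to\g_S$ and $T':\RR^3\to\g_{S'}$ by
\[
Tb=\sum_{w\in S}b^TJ_{vw}\sigma_w,\qquad T'b=\sum_{w\in S'}(R_vb)^TJ'_{v'w}\sigma_w .
\]
Send $b$ to infinity along a unit vector $u$ in \eqref{eq:field}, and compare the upper halves of the spectra. This gives
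\begin{equation}\label{eq:frozen}
\spec(H_0+Tu)=\spec(H'_0+T'u)\qquad\text{whenever }|u|=1 .
\end{equation}

Put $F=H_0+T\hat z$ and $F'=H'_0+T'\hat z$. As $H$ ranges over an open set, so does $F$. The same is true of $F'$ up to gauge transformations. Indeed, $H'$ fills an open set up to gauge, and rotating qubit $v$ of $H$ varies $R_v$ freely while fixing $H'$ up to gauge.

Both $\Gamma-v$ and $\Gamma'-v'$ are tileable, so we may shrink $\Omega$ to make $F$ and $F'$ regular. By \eqref{eq:frozen}, their spectral manifolds then coincide locally. Comparing dimensions gives $|S|=|S'|$.

Differentiating \eqref{eq:frozen} at $u=\hat z$ gives $d_F(T\hat x)=d_{F'}(T'\hat x)$. We can vary $T\hat x$ over an open subset of $\g_S$ while keeping $F$ fixed, and this changes $F'$ only by a gauge transformation. Hence $d_F(\g_S)\subseteq d_{F'}(\g_{S'})$, with equality by dimension. Lemma~\ref{lem:integrate} now gives a map $\Psi:\g_S\to\g_{S'}$ for the pair $F,F'$.

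\paragraph{The map $\Psi$ is linear.}
Fix $H$. Consider any nearby $\tilde H$ with $\tilde F=F+y$ for some $y\in\g_S$. Its couplings $\tilde T$ are arbitrary near $T$. After a small gauge transformation of $\tilde H'$, we have $\tilde F'=F'+\Psi(y)$. The map $y'\mapsto\spec(F'+y')$ is locally injective on $\g_{S'}$, so \eqref{eq:frozen} for $\tilde H$ becomes
\begin{equation}\label{eq:psi}
\Psi\bigl(y+\tilde T(u-\hat z)\bigr)=\Psi(y)+\tilde T'(u-\hat z)
\end{equation}
for unit vectors $u$ near $\hat z$.

Substitute $u=(t_1,t_2,\sqrt{1-t_1^2-t_2^2})$ and compare the coefficients of $t_1t_2$. This shows that the second derivative of $\Psi$ at $y$ vanishes on the pair $(\tilde T\hat x,\tilde T\hat y)$. This pair ranges over an open set, so $\Psi$ is linear. Then \eqref{eq:psi} gives $\tilde T'=\Psi\tilde T$.

By linearity, $\spec(F+y)=\spec(F'+\Psi y)$ for all $y\in\g_S$. Scaling $y$ to infinity gives $\spec(y)=\spec(\Psi y)$. A nonzero element of $\g$ has exactly two distinct eigenvalues if and only if it acts on one qubit. So $\Psi$ maps each $\g_w$ with $w\in S$ onto some $\g_{w'}$ with $w'\in S'$, by an orthogonal matrix $R_w$.

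\paragraph{The neighbors match.}
Take $\tilde H=H+y$ above, so that $\tilde T=T$, and rotate qubit $v'$ of $\tilde H'$ so that $\tilde R_v=R_v$. Then $\tilde T'=\Psi T=T'$ and $\tilde H'_0=H'_0+\Psi y$, and the field on $v'$ is still $R_vh_v$. So $\tilde H'$ equals $H'+\Psi y$ up to gauge.

Hence $\spec(H+y)=\spec(H'+\Psi y)$ for small $y\in\g_S$, and so $d_H(y)=d_{H'}(\Psi y)$. We shrink $\Omega$ so that each $w'$ is independent of $H$. Then every neighbor $w$ of $v$ matches a neighbor $w'$ of $v'$. The identity $T'=\Psi T$ reads
\begin{equation}\label{eq:J}
J'_{v'w'}=R_vJ_{vw}R_w^T .
\end{equation}

\paragraph{Orientations.}
Since $\Gamma$ is connected, every qubit is matched, and $v\mapsto v'$ is a graph isomorphism. So $H'$ is obtained from $H$ by relabeling the qubits and applying the matrices $R_v$.

For traceless $H$, the moment $\tau(H^3)$ is $-6\sum_{vw\in\Gamma}\det J_{vw}$ plus multiples of the terms $h_v^TJ_{vw}h_w$ and $\Tr(J_{uv}J_{vw}J_{wu})$. The latter terms are unchanged by all orthogonal matrices. Equality of third moments and \eqref{eq:J} therefore give
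\[
\sum_{vw\in\Gamma}(1-\det R_v\det R_w)\det J_{vw}=0
\]
on an open set, where the signs $\det R_v$ are constant. So all $\det R_v$ are equal.

If they equal $1$, the $R_v$ are realized by single-qubit unitaries. If they equal $-1$, they are realized by single-qubit unitaries after complex conjugation, which reverses each $Y_i$ and fixes $X_i$ and $Z_i$. Finally, $v'=v$ and $R_v\hat z=\hat z$ for $v\in A$, so this is an $A$-equivalence.\qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:one}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:section}, it suffices to consider an analytic map $H\mapsto H'$ with $p_{H',A}=p_{H,A}$. Multiply both Hamiltonians by $-\beta$. Then add an analytic multiple of $I$ to $H'$ so that $\Tr e^{H'}=\Tr e^H$. Apply Theorem~\ref{thm:temp}, followed by Theorem~\ref{thm:spread}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
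The pairs with equal data form an analytic set, so we again consider an analytic map $H\mapsto H'$. By Theorem~\ref{thm:sym}(1), for almost every $H$ the numbers $E_n$ are linearly independent over $\QQ$. For almost every $H$, the vector $z=d_H(Z_v)$ is also not a multiple of $\one$. Fix such an $H$.

Write the two expectation values as $P/Q$ and $P'/Q'$, where $Q=\sum_ne^{-\beta E_n}$, $P=\sum_nz_ne^{-\beta E_n}$, and similarly for $H'$. Extend the $E_n$ to a $\QQ$-basis of the span of all eigenvalues of $H$ and $H'$, and clear denominators. Then $PQ'=P'Q$ becomes an identity of Laurent polynomials, with $Q=\sum_nt_n^k$ for some $k\ge1$. The polynomial $Q$ is irreducible because $D\ge3$, and it does not divide $P=\sum_nz_nt_n^k$. So $Q$ divides $Q'$.

The Newton polytope of $Q'$ therefore has the simplex of $Q$ as a Minkowski summand, so its normal fan refines that of the simplex. It has at most $D$ vertices, so the two fans are equal and it is a homothetic simplex. Hence $Q'$ is a monomial times $\sum_nt_n^{k'}$, and irreducibility gives $k'=k$.

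Thus $E'=E$ after an energy shift, and then $P'=P$. So, after shifting $H'$ to have the same trace as $H$, the hypotheses of Theorem~\ref{thm:spread} hold with $A=\{v\}$ for almost every $H\in\Omega$. They hold on all of $\Omega$ by continuity.
\end{proof}

\section{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The analytic map $H\mapsto p_{H,A}$ has locally constant rank outside a null set. This rank is at most $2^{|A|}-1<M/2$. So the fiber through almost every $H$ contains a manifold of dimension greater than $M/2+1$. An equivalence class has dimension at most $3N+1$. Since $\Gamma$ is connected, $M\ge6N$, so the fiber is not contained in the equivalence class of $H$.
\end{proof}

\section{Discussion}

For generic two-local qubit Hamiltonians on admissible graphs, counting parameters is essentially the only obstruction to identification from computational-basis statistics. Once the observed qubits have a constant factor more outcomes than the Hamiltonian has coefficients, their exact distribution determines it.

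The main limitation is precision. At high temperature and bounded degree, the series expansion of~\cite{HKT} shows that a coefficient has exponentially small influence on the expectation value of a distant term. So one should not expect an efficient algorithm when $A$ is a single small patch. The natural quantitative question is whether polynomially many snapshots in one basis suffice when every qubit is within bounded distance of $A$.

We have not tried to optimize the constants $25$ and $51$. Our definition of admissibility excludes open chains, where deleting a vertex can leave a short piece. We also leave open interactions on more than two qubits, higher local dimension, and competitors with more edges than $\Gamma$. Finally, families with symmetry, such as translation-invariant Hamiltonians, have measure zero in $V(\Gamma)$, so our theorems say nothing about them.

\end{document}
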